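\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\set}{\mathcal}
\newcommand{\CH}{C_{\mathrm{H}}}
\newcommand{\RDF}{R_{\mathrm{DF}}}
\newcommand{\Cb}{\bar{C}}
\newcommand{\dB}{d_{\mathrm{B}}}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title{Capacity Theorems for Imperfectly Cribbing Helpers and for
Relay Channels with Relay-to-Source Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state helper that cribs the channel inputs imperfectly, and whose past
observations are known to the encoder, is a relay with relay-to-source
feedback. For finite memoryless relay channels with such feedback, an upper
bound of El Gamal, Gohari, and Nair is shown to remain valid. It equals the
capacity whenever the relay can tell without error which cell of a partition
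contains the source's symbol and the bound exceeds the logarithm of the
largest cell's size. For an arbitrary channel, adding a sufficiently fast
noiseless link from the source to both relay and receiver makes the feedback
capacity equal to the bound plus the link's rate. In the optimal scheme the
source, rather than the relay, selects the compression. The scheme also
yields a necessary and sufficient single-letter condition for a positive
decode-and-forward rate to be the feedback capacity. Without the feedback,
the capacity with a noisily cribbing helper is found for all channels with
positive transition probabilities, provided that the cribbing noise is
independent and weak enough. It can lie strictly below the cut-set bound.
\end{abstract}

\section{Introduction}

A helper for a state-dependent channel is called causal if the symbol $T_i$
that it hands the encoder at time $i$ may depend on the states $S^i$ but not
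on later ones. It is rate-limited if $T_i$ must lie in a given finite set.
When this set can hold the state, the problem is Shannon's \cite{Shannon}.
Smaller sets were studied by Lapidoth and Wang \cite{LW}. Lapidoth and
Steinberg \cite{LS} allowed the helper to also crib the past channel inputs,
in the sense of Willems and van der Meulen \cite{WvdM}, and found the
capacity. Their scheme is of the decode-and-forward type: the helper decodes
the message and then tailors its assistance to it.

The converse in \cite{LS} relies on the cribbing being perfect. A helper that
knows the inputs and the states knows everything that the receiver could
learn about the message. This need not be so if it sees the inputs only in
part, as the encoders of \cite{AP} do, or through noise, however weak. The
helper is then the relay of a nondegraded relay channel. It is, however, a
relay that talks to the source, and this is our starting point. We say that
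the encoder has \emph{hindsight} if, besides the assistance, it learns the
helper's past observations. The problem is then a relay channel with feedback
from the relay to the source.

Cover and El Gamal \cite{CEG} found the capacity of the relay channel with
complete feedback. For relay-to-source feedback alone, Gabbai and Bross
\cite{GB} gave achievable rates. The capacity is known when some scheme meets
the cut-set bound, as on degraded \cite{CEG} and semideterministic \cite{EA}
channels; see also \cite{LSY1} for some state-dependent models with
conferencing. Without feedback the cut-set bound can be loose
\cite{ARY,WBO}, and El Gamal, Gohari, and Nair \cite{EGN} derived a general
bound that improves on it. They noted that one form of their bound resembles
the compress-and-forward rate \cite[Remark~4]{EGN}. Its ``compression''
variable, however, may depend on the source's input, which the relay does not
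see.

We show that this form of the bound has a matching coding scheme. Our results,
all for finite alphabets, are as follows.
\begin{enumerate}
\item The bound holds with relay-to-source feedback. It is then the capacity
if the relay hears part of the input without error and the bound exceeds the
number of remaining input bits. The remaining bits may be heard through
arbitrary noise, and nothing is assumed about the receiver. In particular,
the feedback capacity of \emph{every} relay channel is determined once a
sufficiently fast noiseless link from the source to the other two terminals
is added (Theorem~\ref{th:main}).
\item With or without such structure, a positive decode-and-forward rate is
the feedback capacity if, and only if, it equals the bound. For independent
noises and an optimal input law of full support, this amounts to a comparison
of a Shannon information with a R\'enyi information (Theorem~\ref{th:df}).
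\item Without hindsight, the natural extension of the formula of \cite{LS}
is the exact capacity under independent cribbing noise that is below an
explicit level. This level is positive whenever the channel's transition
probabilities are (Theorem~\ref{th:noisy}).
\end{enumerate}
We do not determine the capacity in all cases. An example shows that, when
the relay hears no part of the input, the bound can be loose.

In our scheme the source compresses its own codeword together with the
relay's observation. It conveys the result to the relay by Wyner--Ziv binning
\cite{WZ}, and the two then forward it jointly. Letting a transmitter describe
its past codewords along with what it has since observed is an idea from
\cite{SW,LSY2,CKM}. The new step is to pass this description to the relay. Its
cost turns out to be exactly the term that is subtracted in the first
constraint of the bound. The receiver decodes backward, as in
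\cite{WvdM,WX,HK}, and the converse uses the auxiliary variable of
\cite{EGN}.

\section{Problem Statement and Main Results}

All alphabets are finite, and logarithms are to base two. The message $M$ is
uniform. Capacity is the supremum of the rates at which the average
probability of error can be made to vanish. The decoder observes only $Y^n$.

\subsection{The helper}

The states are IID $\sim P_S$ and independent of $M$. Given the input $x$ and
the state $s$, the channel produces the receiver's output $y$ and the helper's
crib $z$ with probability $W_{YZ|XS}(y,z|x,s)$, independently of the past. The
assistance takes values in $\set T$, and
\begin{equation}
T_i=h_i(S^i,Z^{i-1}),\qquad X_i=f_i(M,T^i).
\end{equation}
We denote the capacity by $C$. The case $Z=X$ is that of \cite{LS}, and the
case of a constant $Z$ is that of \cite{LW}. An encoder with hindsight may
also base $X_i$ on $(S^{i-1},Z^{i-1})$. The capacity is then denoted $\CH$.

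\subsection{The relay}

A relay channel $\Gamma(y,o|a,b)$ has source input $A\in\set A$, relay input
$B\in\set B$, relay observation $O\in\set O$, and output $Y$. With
relay-to-source feedback,
\begin{equation}\label{eq:fb}
A_i=A_i(M,O^{i-1}),\qquad B_i=B_i(O^{i-1}).
\end{equation}
We write $\CH$ for this capacity too, because the helper with hindsight is a
special case. To see this, let $O=(S,Z)$, let $\set B$ comprise the mappings
$\set S\to\set T$, let $\set A$ comprise the mappings $\set T\to\set X$, and
set
\begin{equation}\label{eq:induced}
\Gamma\bigl(y,(s,z)\big|a,b\bigr)=P_S(s)\,W_{YZ|XS}\bigl(y,z\big|a(b(s)),s\bigr).
\end{equation}
Choosing $T_i$ from $(O^{i-1},S_i)$ is the same as choosing $B_i$ from
$O^{i-1}$ and setting $T_i=B_i(S_i)$. Likewise $X_i=A_i(T_i)$.

The decode-and-forward rate
\begin{equation}\label{eq:df}
\RDF=\max_{P_{AB}}\min\bigl\{I(A;O|B),\,I(AB;Y)\bigr\}
\end{equation}
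is achievable without feedback \cite{CEG}, so for the helper
$\RDF\le C\le\CH$. The cut-set bound is obtained from \eqref{eq:df} by
replacing $I(A;O|B)$ with $I(A;YO|B)$.

Call a joint law \emph{admissible} if it has the form
$P_{AB}\,\Gamma_{YO|AB}\,P_{V|ABO}$. For such a law let
\begin{align}
F_1&=I(A;YV|B)-I(A;V|BO)\label{eq:F1}\\
   &=I(A;O|B)+I(A;Y|BV)-I(A;O|BV),\label{eq:F1b}\\
F_2&=I(AB;Y)-I(V;O|ABY),\label{eq:F2}
\end{align}
where \eqref{eq:F1b} follows by expanding $I(A;OV|B)$ in two ways. Define
\begin{equation}\label{eq:Cbar}
\Cb=\max\min\{F_1,F_2\},
\end{equation}
with the maximum taken over the admissible laws. This is the expression of
\cite[Remark~4]{EGN}. By the support lemma \cite{EK}, it suffices to take
$|\set V|\le|\set A||\set B||\set O|+1$: one preserves $P_{ABO}$, the
difference $I(A;Y|BV)-I(A;O|BV)$, and $H(O|ABYV)$. The choice $V=A$ shows that
$\Cb\ge\RDF$. Also, \eqref{eq:F1b} gives
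\begin{equation}\label{eq:cut}
F_1\le I(A;O|B)+I(A;Y|BOV)\le I(A;YO|B),
\end{equation}
so $\Cb$ is at most the cut-set bound.

\subsection{Results}

We say that the relay \emph{resolves the input to within $k$ symbols} if there
are functions $g$ and $g'$ such that $g(a,b)=g'(o,b)$ whenever
$\Gamma(o|a,b)>0$, and such that every cell $\{a:g(a,b)=u\}$ has at most $k$
elements. For instance, the relay may hear all but the last $\log k$ bits of
the input cleanly.

A \emph{public link} of rate $R_0$ carries one of $2^{R_0}$ symbols per channel
use, without error, from the source to both the relay and the receiver. In the
helper problem it is a noiseless parallel subchannel that is cribbed
perfectly. The next theorem holds whether or not the Time-$i$ link symbol may
depend on $O_i$, and hence on $T_i$.

\begin{theorem}\label{th:main}
Consider any relay channel with relay-to-source feedback.
\begin{enumerate}
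\item Its capacity satisfies $\CH\le\Cb$.
\item If the relay resolves the input to within $k$ symbols, and if
$\Cb>\log k$, then
\begin{equation}
\CH=\Cb.
\end{equation}
\item If a public link of rate $R_0\ge\log|\set A|$ is added, then the capacity
is $R_0+\Cb$. In particular, this holds for the helper problem with hindsight,
under any cribbing law, if $R_0\ge|\set T|\log|\set X|$.
\end{enumerate}
\end{theorem}

By Part~1, the condition $\Cb>\log k$ is met as soon as some rate above
$\log k$ is achievable.

We next ask when the relay should simply decode. Call $\lambda\in[0,1]$ a
\emph{multiplier} if
\begin{equation}\label{eq:mult}
\lambda I(A;O|B)+(1-\lambda)I(AB;Y)\le\RDF\quad\text{for every }P_{AB}.
\end{equation}
Both informations are concave in $P_{AB}$, so a multiplier exists by the
minimax theorem. Write $I(P,W)$ for the mutual information across a channel $W$
with input law $P$. Given two channels with a common input alphabet, we say
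that $Q$ \emph{$\lambda$-dominates} $W$ if
\begin{equation}\label{eq:dom}
\lambda I(P,W)\le\lambda I(P,\tilde Q)+(1-\lambda)D(\tilde Q\|Q|P)
\end{equation}
for every $P$ and every channel $\tilde Q$ that vanishes wherever $Q$ does.
For $0<\lambda<1$, the minimum of the right-hand side over $\tilde Q$ is
$\lambda$ times the Augustin (R\'enyi) information of order $1-\lambda$
\cite{Csiszar,Nak}. Domination thus says that $Q$ is more capable than $W$ even
when $Q$ is measured at this lower order.

\begin{theorem}\label{th:df}
Consider a relay channel with relay-to-source feedback and $\RDF>0$.
\begin{enumerate}
\item With $\Delta=\max_{P_{AB}}H(A|BO)$, we have
$\Cb-\Delta^2/(4\RDF)\le\CH\le\Cb$.
\item $\CH=\RDF$ if, and only if, $\Cb=\RDF$.
\item Suppose that $\Gamma(y,o|a,b)=W_b(y|a)\,Q_b(o|a)$ and that \eqref{eq:df}
has a maximizer of full support. Then $\CH=\RDF$ if, and only if, there is a
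multiplier $\lambda$ such that $Q_b$ $\lambda$-dominates $W_b$ for every $b$.
\end{enumerate}
\end{theorem}

The last theorem needs neither hindsight nor a link. It concerns independent
cribbing noise, i.e., $W_{YZ|XS}=W_{Y|XS}\,Q_{Z|X}$. Write $W_s$ for the channel
$W_{Y|XS}(\cdot|\cdot,s)$ and $W_{x,s}$ for its rows, and let
\begin{equation}
\eta=\max_{s,x,x'}\tfrac12\|W_{x,s}-W_{x',s}\|_1,\qquad
\dB(x,x')=-\log\sum_z\sqrt{Q(z|x)\,Q(z|x')}.
\end{equation}

\begin{theorem}\label{th:noisy}
Consider the helper problem with independent cribbing noise.
\begin{enumerate}
\item If the channel \eqref{eq:induced} has a multiplier $\lambda$ such that
$Q$ $\lambda$-dominates $W_s$ for every $s$, then
\begin{equation}\label{eq:noisy}
C=\CH=\RDF=\max_{P_{AB}}\min\bigl\{I(X;Z|BT),\,I(AB;Y)\bigr\},
\end{equation}
where $(A,B)$ is independent of $S$, $T=B(S)$, and $X=A(T)$.
\item This hypothesis holds, for all $P_S$ and $\set T$, if
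\begin{equation}\label{eq:bhat}
D(W_{x,s}\|W_{x',s})+D(W_{x',s}\|W_{x,s})\le(1-\eta)\,\dB(x,x')
\end{equation}
for all $s$ and all $x,x'$ with $\dB(x,x')<\infty$.
\end{enumerate}
\end{theorem}

For perfect cribbing \eqref{eq:bhat} holds trivially, and we recover the
capacity of \cite{LS}. If $X$ can be guessed from $Z$ with maximal error
probability $\epsilon$, then the Cauchy--Schwarz inequality gives
$\dB(x,x')\ge-\log(2\sqrt\epsilon)$ for $x\ne x'$. When all the entries of
$W_{Y|XS}$ are positive, \eqref{eq:noisy} therefore holds for all sufficiently
small $\epsilon$.

The three theorems are proved in Sections \ref{sec:p1}--\ref{sec:p3}.

\section{Examples}

The first example shows the scheme of Theorem~\ref{th:main} at work, and shows
that neither the feedback nor the error-free part of the relay's observation
can be dispensed with. In the second, the capacity lies strictly below the
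cut-set bound. We write $h(\cdot)$ for the binary entropy function.

\subsection{A memory with defects}

The source input is a pair of bits $A=(X,L)$, of which $L$ is sent over a
public link. The state $S$ equals $*$, $0$, or $1$ with probabilities $1/2$,
$1/4$, and $1/4$. As in \cite{HEG}, the memory returns $\tilde Y=X$ if $S=*$ and
$\tilde Y=S$ otherwise. The relay observes $O=(S,L)$. Its input is a bit $B$
that passes through an independent erasure channel of capacity
\begin{equation}
R_1=h(1/4)-1/2
\end{equation}
and output $J$. The receiver observes $Y=(\tilde Y,L,J)$.

Let $X,L,B$ be independent and uniform, and let $V=X\oplus\tilde Y$. This error
indicator is a function of $(X,S)$, so the source can compute it with
hindsight, whereas the relay cannot. It is also a function of $(A,Y)$, so
$I(V;O|ABY)=0$. Thus
\begin{equation}
F_1=2-\tfrac12=\tfrac32,\qquad F_2=1+\bigl(1-h(1/4)\bigr)+R_1=\tfrac32 .
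\end{equation}
By \eqref{eq:cut}, $F_1\le H(L)+H(\tilde Y|S)\le3/2$ under every admissible law.
Hence $\Cb=3/2$, and Theorem~\ref{th:main} with $k=2$ gives $\CH=3/2$. The same
computation gives $\Cb=1/2$ for the channel without the link.

We claim that with the link but without feedback the capacity is at most
$1.493$, and that with feedback but without the link it is at most $0.493$.
Let $K=L^n$ in the former case, and let $K$ be constant in the latter. In both,
$K$ is a function of $M$; the input $X_i$ is a function of $(M,S^{i-1})$; and
$(S^n,J^n)$ is independent of $M$ given $K$. By Fano's inequality it suffices to
show that
\begin{equation}
\varrho=\tfrac1nI(M;\tilde Y^nJ^n|K)<0.493 .
\end{equation}
Let $G$ consist of a uniformly drawn time $i$ and of $(K,S^{i-1})$, and let
$X=X_i$ and $S=S_i$. Revealing the states to the receiver gives
\begin{equation}\label{eq:ex1}
\varrho\le\tfrac1nH(\tilde Y^n|KS^n)\le\tfrac12H(X|G).
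\end{equation}

For a second bound, let $E_x$ be the indicator of $\{S=1-x\}$, so that
$\tilde Y=X\oplus E_X$. Put $p_x(g)=\Pr(X=x|G=g)$ and
$I_x(g)=I(E_x;J^n|G=g)$. The pair $(M,S^{i-1})$ determines $\tilde Y^{i-1}$, and
$M$ is independent of $(S,J^n)$ given $G$. Therefore
\begin{align}
\varrho=\tfrac1nI(M;\tilde Y^n|KJ^n)
&\le1-\tfrac1n\sum_{i=1}^nH(\tilde Y_i|MJ^nS^{i-1})\nonumber\\
&=1-h(1/4)+\E\bigl[p_0(G)I_0(G)+p_1(G)I_1(G)\bigr]\nonumber\\
&\le1-h(1/4)+\tfrac12\E\bigl[I_0(G)+I_1(G)\bigr]+\E\bigl|p_0(G)-\tfrac12\bigr|.
\label{eq:ex2}
\end{align}
Since $S$ is independent of $G$, the chain rule gives
\begin{equation}
\E\bigl[I_0(G)+I_1(G)\bigr]\le I(S;J^n|G)+I(E_0;E_1)\le R_1+2h(1/4)-\tfrac32,
\end{equation}
where we used $I(S;J^n|G)=I(S^n;J^n|K)/n\le R_1$. By Pinsker's inequality,
$1-h(p)\ge2(p-1/2)^2$, so \eqref{eq:ex1} bounds the last term of
\eqref{eq:ex2} by $\sqrt{1/2-\varrho}$. Altogether,
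\begin{equation}
\varrho\le\tfrac12h(1/4)+\sqrt{1/2-\varrho}.
\end{equation}
If $\varrho\ge0.493$, the right-hand side is below $0.49$, a contradiction.

\subsection{Intermittent cribbing}

We add noise to the example of \cite{LW,LS}. The input is
$X=(X^{(0)},X^{(1)})\in\{0,1\}^2$, the state $S=(S^{(0)},S^{(1)})$ is uniform on
$\{0,1\}^2$, and $|\set T|=2$. With probability $4/5$ the output is
\begin{equation}\label{eq:clean}
\bigl(X^{(0)},\,X^{(1)}\oplus S^{(X^{(0)})}\bigr),
\end{equation}
and otherwise it is uniform on $\{0,1\}^2$. The helper sees $X$ through an
independent erasure channel $Q$ of erasure probability $\epsilon$. We show that,
for $0<\epsilon\le1/17$, the capacity is given by \eqref{eq:noisy} and is
strictly below the cut-set bound.

Each row of $W_s$ is a permutation of $(17,1,1,1)/20$. Hence
\begin{equation}
I(AB;Y)\le2-H(Y|XS)=:C_{\mathrm m}\approx1.152,
\end{equation}
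and equality is attained by strategies that cancel the state. Uniformly
distributed constant mappings $A$ give $I(A;O|B)=2(1-\epsilon)>1.88$ and
$I(AB;Y)\ge1-h(0.1)>0.53$. The mean of these two numbers exceeds
$C_{\mathrm m}\ge\RDF$, so every multiplier is smaller than $1/2$. It thus
suffices to verify \eqref{eq:dom} for $\lambda=1/2$.

Fix $P$ and $\tilde Q$, and let $\pi$ be the induced output law. Denote the
erasure symbol by $e$, and write $\pi(x)=(1-\pi(e))\,t_x$, where $t$ is a PMF on
$\set X$. The Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:er}
I(P,\tilde Q)+D(\tilde Q\|Q|P)
\ge-2\sum_xP(x)\log\sum_z\sqrt{\pi(z)Q(z|x)}
\ge-\sum_xP(x)\log\bigl((1-\epsilon)t_x+\epsilon\bigr).
\end{equation}
Because $\epsilon\le1/17$, the mixture $\nu=\sum_{x'}t_{x'}W_{x',s}$ satisfies
$\nu\ge((1-\epsilon)t_x+\epsilon)W_{x,s}$ entrywise, for every $x$. So
$I(P,W_s)\le\sum_xP(x)D(W_{x,s}\|\nu)$ is at most the right-hand side of
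\eqref{eq:er}, and Theorem~\ref{th:noisy} applies.

We turn to the cut-set bound. If $I(AB;Y)=C_{\mathrm m}$, then every pair $(a,b)$
of positive probability makes \eqref{eq:clean} independent of the state. Then
$X^{(0)}$ is a constant $j$, and $b(s)$ is equivalent to $s^{(j)}$. So $B$
determines $X^{(0)}$, and $I(X;Z|BT)\le1$. This shows that
$\RDF<C_{\mathrm m}$. Under a maximizer of \eqref{eq:noisy}, $X$ is not a function
of $(B,S)$, so $I(A;Y|BO)=\epsilon I(X;Y|BS)>0$ and $I(A;YO|B)>\RDF$. Mix this
maximizer with a small amount of a law that attains $C_{\mathrm m}$. By concavity,
both terms of the cut-set bound then exceed $\RDF$.

\section{Proof of Theorem~\ref{th:main}}\label{sec:p1}

\subsection{Direct Part}

The direct part rests on the following coding theorem, which holds for every
relay channel.

\begin{proposition}\label{pr:code}
Fix a law $P_{UAB}\,\Gamma_{YO|AB}\,P_{V|UABO}$ for which
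\begin{equation}\label{eq:budget}
r:=I(A;V|UBO)<I(U;O|B).
\end{equation}
With relay-to-source feedback, every rate $R>0$ that satisfies
\begin{align}
R&<I(U;O|B)+I(A;YV|UB)-r,\label{eq:in1}\\
R&<I(AB;Y)-I(V;O|UABY)\label{eq:in2}
\end{align}
is achievable.
\end{proposition}

The scheme uses $N$ sub-blocks of length $n$, followed by a short closing
phase. In each sub-block the relay decodes the layer $U$, but not the rest of
the source's codeword. After Sub-block $j$, the source describes its codeword
and the relay's observation by a $V$-codeword. In Sub-block $j+1$ it spends
about $nr$ bits of the layer $U$ to let the relay identify this description. In
Sub-block $j+2$ the two send the description together. Condition
\eqref{eq:budget} says that the layer has room for these bits.

By \eqref{eq:budget} and \eqref{eq:in1}, we can write $R=R'+R''$ with
$0\le R'<I(U;O|B)-r$ and with
\begin{equation}\label{eq:c0}
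0<R''<I(A;YV|UB)\quad\text{or}\quad R''=0.
\end{equation}
Set $\hat R=I(V;AO|UB)+\gamma$ and $\rho=r+2\gamma$. For sufficiently small
$\gamma>0$,
\begin{align}
R'+\rho&<I(U;O|B),\label{eq:c1}\\
\hat R-\rho&<I(V;O|UB),\label{eq:c2}\\
R'+R''+\hat R&<I(AB;Y)+I(V;AY|UB).\label{eq:c3}
\end{align}
Here \eqref{eq:c3} follows from \eqref{eq:in2}, because $I(V;Y|UABO)=0$ implies
\[
I(V;AO|UB)=I(V;AY|UB)+I(V;O|UABY).
\]
We use typicality, and the covering, joint typicality, and conditional
typicality lemmas, as in \cite[Chs.~2--3]{EK}. The source tests for
$\epsilon'$-typicality and the other terminals for $\epsilon$-typicality, where
$\epsilon'<\epsilon$. The symbol $\delta$ stands for quantities that vanish with
$\epsilon$.

\subsubsection{Code construction}
Let $\set M'$, $\set M''$, $\set L$, and $\set H$ be index sets of rates $R'$,
$R''$, $\hat R$, and $\rho$. Independently for each $j\in[1:N]$, draw the
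following. Each codeword is drawn memorylessly, and independently of the
others given the codewords on which it is superimposed.
\begin{itemize}
\item For each $c\in\set M'\times\set L$, a codeword $\mathbf b_j(c)$ according to
$P_B$.
\item For each $c$ and each $d\in\set M'\times\set H$, a codeword
$\mathbf u_j(d|c)$ according to $P_{U|B}$.
\item For each $(c,d)$, codewords $\mathbf a_j(m''|c,d)$, $m''\in\set M''$,
according to $P_{A|UB}$, and codewords $\mathbf v_j(l|c,d)$, $l\in\set L$,
according to $P_{V|UB}$.
\item For each $l\in\set L$, an independent uniform bin index
$\beta_j(l)\in\set H$.
\end{itemize}

\subsubsection{Operation of the code}
The message consists of the pairs $(m'_j,m''_j)$, $j\in[1:N]$. Let $l_j$ be the
description chosen after Sub-block $j$, and define
\begin{equation}
c_j=(m'_{j-1},\,l_{j-2}),\qquad d_j=\bigl(m'_j,\,\beta_{j-1}(l_{j-1})\bigr),
\end{equation}
where $m'_0=l_0=l_{-1}=\beta_0(\cdot)=1$.

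\emph{Source.} In Sub-block $j$ the source sends $\mathbf a_j(m''_j|c_j,d_j)$.
Having learned the relay's observation $\mathbf o_j$, it chooses as $l_j$ the
first $l$ for which
\begin{equation}\label{eq:cover}
\bigl(\mathbf b_j(c_j),\mathbf u_j(d_j|c_j),\mathbf a_j(m''_j|c_j,d_j),
\mathbf o_j,\mathbf v_j(l|c_j,d_j)\bigr)
\end{equation}
is typical. If there is none, it sets $l_j=1$.

\emph{Relay.} The relay enters Sub-block $j$ knowing $c_j$, and sends
$\mathbf b_j(c_j)$. It then takes $d_j$ to be the unique $d$ for which
$(\mathbf b_j(c_j),\mathbf u_j(d|c_j),\mathbf o_j)$ is typical. This reveals $m'_j$
and the bin of $l_{j-1}$. For $j\ge2$, it takes $l_{j-1}$ to be the unique $l$ in
that bin for which
\begin{equation}
\bigl(\mathbf b_{j-1}(c_{j-1}),\mathbf u_{j-1}(d_{j-1}|c_{j-1}),\mathbf o_{j-1},
\mathbf v_{j-1}(l|c_{j-1},d_{j-1})\bigr)
\end{equation}
is typical. It now knows $c_{j+1}$.

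\emph{Closing phase.} We have $I(A;O|B)\ge I(U;O|B)>0$ and $I(AB;Y)>R>0$, so
$\RDF>0$. After Sub-block $N$, the source sends $(m'_N,l_{N-1},l_N)$ to the
receiver with an ordinary decode-and-forward code. This takes at most
$\kappa n$ channel uses, where $\kappa$ does not depend on $N$.

\subsubsection{Decoding}
The receiver treats the sub-blocks in the order $j=N,\ldots,1$. On reaching
Sub-block $j$ it knows $(m'_j,l_{j-1},l_j)$, and hence $d_j$. It takes
$(c_j,m''_j)$ to be the unique pair $(c,m'')$ for which
\begin{equation}\label{eq:test}
\bigl(\mathbf b_j(c),\mathbf u_j(d_j|c),\mathbf a_j(m''|c,d_j),
\mathbf v_j(l_j|c,d_j),\mathbf y_j\bigr)
\end{equation}
is typical. It then knows $(m'_{j-1},l_{j-2},l_{j-1})$ and can continue.

\subsubsection{Probability of error}
Consider the idealized run in which every transmission and every test uses the
true values of the indices that it presupposes. If no test fails in this run,
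the actual run coincides with it. So it suffices to bound the failure
probabilities in the idealized run. There, $(c_j,d_j,m''_j)$ is independent of the
$j$-th codebook, and we condition on its value.

The first four sequences in \eqref{eq:cover} are IID $\sim P_{BUAO}$. Since
$\hat R>I(V;AO|UB)$, the source finds a description with probability tending to
one. Given the codebook and $\mathbf o_j$, the output $\mathbf y_j$ is drawn
memorylessly according to $P_{Y|ABO}=P_{Y|UABOV}$. By the conditional typicality
lemma, the true indices therefore pass all the tests that involve Sub-block $j$,
with probability tending to one. Four kinds of false candidates remain.
\begin{itemize}
\item For $d\ne d_j$, the codeword $\mathbf u_j(d|c_j)$ is independent of
$\mathbf o_j$ given $\mathbf b_j(c_j)$. The probability that some such $d$ passes is
at most $2^{n(R'+\rho-I(U;O|B)+\delta)}$.

\item The map $\beta_j$ is independent of the codewords, of $\mathbf o_j$, and of
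$l_j$. So the probability that some $l\ne l_j$ shares the bin of $l_j$ and passes
the relay's typicality test is at most $2^{-n\rho}$ times the expected number of
indices in $\set L$ that pass this test. For each fixed $l$, the codeword
$\mathbf v_j(l|c_j,d_j)$ is independent of $\mathbf o_j$ given the transmitted
$\mathbf b$ and $\mathbf u$. The probability is thus at most
$2^{n(\hat R-\rho-I(V;O|UB)+\delta)}$.

\item For $c=c_j$ and $m''\ne m''_j$, the codeword $\mathbf a_j(m''|c_j,d_j)$ plays
no role in the choice of $l_j$. Given the first two sequences in
\eqref{eq:test}, it is independent of the last two. The probability that some such
pair passes is at most $2^{n(R''-I(A;YV|UB)+\delta)}$. If $R''=0$, there is no
such pair.

\item For $c\ne c_j$, the codewords indexed by $c$ are independent of
$(l_j,\mathbf y_j)$. So the first three sequences in \eqref{eq:test} are
independent of $\mathbf y_j$, and the fourth is drawn according to $P_{V|UB}$ given
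the other four. Apply the joint typicality lemma twice, and note that
$I(UAB;Y)=I(AB;Y)$. The probability that some such pair passes is at most
$2^{n(R'+\hat R+R''-I(AB;Y)-I(V;AY|UB)+\delta)}$.
\end{itemize}
By \eqref{eq:c0}--\eqref{eq:c3}, all four probabilities vanish as $n\to\infty$ if
$\epsilon$ is small. Hence there are deterministic codes of rate $NR/(N+\kappa)$
with vanishing probability of error. Letting $N$ grow proves
Proposition~\ref{pr:code}.

\subsubsection{Achievability in Parts 2 and 3}
For Part~2, take an admissible law that attains $\Cb$, and set
$U=g(A,B)=g'(O,B)$. Then the right-hand side of \eqref{eq:in2} equals $F_2$.
Moreover, $r=I(A;V|BO)$ and $I(U;O|B)=H(U|B)$, so the right-hand side of
\eqref{eq:in1} is
\begin{equation}\label{eq:key}
H(U|B)+I(A;YV|UB)-r=I(A;UYV|B)-I(A;V|BO)\ge F_1\ge\Cb .
\end{equation}
Since $I(A;YV|UB)\le H(A|UB)\le\log k$, this also gives
\begin{equation}
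I(U;O|B)-r\ge\Cb-\log k>0 .
\end{equation}
Thus \eqref{eq:budget} holds, and $\CH\ge\Cb$.

For Part~3 we may assume that $\Cb>0$, as the link alone achieves $R_0$. Regard
the channel and the link as one relay channel. Its relay resolves the input to
within $k=|\set A|$ symbols. Adjoining an independent uniform link symbol to an
admissible law increases both $F_1$ and $F_2$ by $R_0$. Since
$R_0+\Cb>\log k$, the above shows that the capacity is at least $R_0+\Cb$.

\subsection{Converse Part}

For use in Part~3, we let the channel law depend on the time $i$. Fix a code of
the form \eqref{eq:fb}. No input depends on the past outputs $Y^{i-1}$, so the
joint law has two properties:
\begin{enumerate}
\item[(i)] Given $(M,O^{i-1})$, the observation $O_i$ has the law
$\Gamma(o|A_i,B_i)$.
\item[(ii)] Given $(M,O^n)$, the outputs $Y_1,\ldots,Y_n$ are independent, and
$Y_i$ has the law $\Gamma(y|A_i,B_i,O_i)$.
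\end{enumerate}
As in \cite{EGN}, define
\begin{equation}
V_i=(O^{i-1},Y_{i+1}^n).
\end{equation}
By (i) and (ii), the law of $(A_i,B_i,O_i,Y_i,V_i)$ is admissible. Denote its
values of $F_1$ and $F_2$ by $F_{1,i}$ and $F_{2,i}$. Note that $V_i$ determines
$B_i$, and that $(M,V_i)$ determines $A_i$.

For the first bound, a telescoping sum gives
\begin{align}
I(M;Y^n)-I(M;O^n)
&=\sum_{i=1}^n\bigl[I(M;O^{i-1}Y_i^n)-I(M;O^iY_{i+1}^n)\bigr]\nonumber\\
&=\sum_{i=1}^n\bigl[I(MA_i;Y_i|V_i)-I(MA_i;O_i|V_i)\bigr]\nonumber\\
&\le\sum_{i=1}^n\bigl[I(A_i;Y_i|B_iV_i)-I(A_i;O_i|B_iV_i)\bigr].
\end{align}
The last step holds because (ii) implies $I(M;Y_i|A_iV_iO_i)=0$, whence
$I(M;Y_i|A_iV_i)\le I(M;O_i|A_iV_i)$. By (i),
\begin{equation}
I(M;O^n)=\sum_{i=1}^n\bigl[H(O_i|O^{i-1})-H(O_i|A_iB_i)\bigr]
\le\sum_{i=1}^nI(A_i;O_i|B_i).
\end{equation}
Adding the two and using \eqref{eq:F1b}, we obtain
\begin{equation}\label{eq:s1}
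I(M;Y^n)\le\sum_{i=1}^nF_{1,i}.
\end{equation}

For the second bound, (i) gives
\begin{align}
I(O^n;Y^n|M)&=\sum_{i=1}^n\bigl[H(O_i|A_iB_i)-H(O_i|MO^{i-1}Y^n)\bigr]\nonumber\\
&\ge\sum_{i=1}^n\bigl[H(O_i|A_iB_i)-H(O_i|A_iB_iY_iV_i)\bigr]\nonumber\\
&=\sum_{i=1}^n\bigl[I(O_i;Y_i|A_iB_i)+I(V_i;O_i|A_iB_iY_i)\bigr].
\end{align}
By (ii), $H(Y^n|MO^n)=\sum_iH(Y_i|A_iB_iO_i)$. Therefore
\begin{equation}\label{eq:s2}
I(M;Y^n)=H(Y^n)-H(Y^n|MO^n)-I(O^n;Y^n|M)\le\sum_{i=1}^nF_{2,i}.
\end{equation}

It remains to remove the sums. Select one of several admissible laws for the
same channel by a random label $\sigma$, and append $\sigma$ to $V$. The mixture is
admissible. Since $(Y,O)$ is independent of $\sigma$ given $(A,B)$,
\begin{gather*}
I(A;O|B)\ge I(A;O|B\sigma),\qquad I(AB;Y)\ge I(AB;Y|\sigma),\\
I(V\sigma;O|ABY)=I(V;O|ABY\sigma).
\end{gather*}
By \eqref{eq:F1b} and \eqref{eq:F2}, the mixture's $F_1$ and $F_2$ are thus at least
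the averages of those of its components. We call this the \emph{mixing property}.
Together with \eqref{eq:s1} and \eqref{eq:s2}, it yields $I(M;Y^n)\le n\Cb$.
Fano's inequality now proves Part~1, and with it the converse to Part~2.

For Part~3, split each time slot in two. The channel is used in the first half.
The link is used in the second, where the source already knows $O_i$. In the
second half $Y=O=A$ and $B$ is constant, so $F_1=F_2=H(A)\le R_0$. Apply
\eqref{eq:s1} and \eqref{eq:s2} to the $2n$ half-slots, and the mixing property to
the $n$ first halves. This gives $I(M;Y^{2n})\le n(R_0+\Cb)$, and Fano's
inequality finishes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:df}}\label{sec:p2}

\subsection{Parts 1 and 2}

We obtain the room required by \eqref{eq:budget} by mixing in decode-and-forward.
Take an admissible law that attains $\Cb$, and let $r^*$ be its value of
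$I(A;V|BO)$, so $r^*\le\Delta$. Let $\sigma$ be Bernoulli-$\tau$. When $\sigma=1$,
use this law and set $U=1$. When $\sigma=0$, use a maximizer of \eqref{eq:df} with
a constant $V$, and set $U=(0,A)$. Then
\begin{equation}
I(U;O|B)\ge I(U;O|B\sigma)\ge(1-\tau)\RDF .
\end{equation}
The quantities $I(A;V|UBO)$, $I(A;YV|UB)$, and $I(V;O|UABY)$ equal $\tau$ times
their values under the first law, and $I(AB;Y)\ge I(AB;Y|\sigma)$. So the
right-hand sides of \eqref{eq:in1} and \eqref{eq:in2} are both at least
$(1-\tau)\RDF+\tau\Cb$. Condition \eqref{eq:budget} holds whenever
$\tau<\RDF/(\RDF+r^*)$. Proposition~\ref{pr:code} thus yields
\begin{equation}\label{eq:gain}
\CH\ge\RDF+\frac{\RDF}{\RDF+r^*}\,(\Cb-\RDF).
\end{equation}
This and $\CH\le\Cb$ prove Part~2.

Under the first law, $F_1\le H(A|B)-r^*\le I(A;O|B)+\Delta-r^*$ and
$F_2\le I(AB;Y)$. Hence $\Cb-\RDF\le\Delta-r^*$, and \eqref{eq:gain} gives
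\begin{equation}
\Cb-\CH\le\frac{r^*(\Delta-r^*)}{\RDF+r^*}\le\frac{\Delta^2}{4\RDF},
\end{equation}
which proves Part~1.

\subsection{Part 3}

Fix an admissible law. Given $(B,V)=(b,v)$, let $P_{bv}$ be the law of $A$ and
$\tilde Q_{bv}$ the conditional law of $O$ given $A$. The output $Y$ is independent
of $(O,V)$ given $(A,B)$, so
\[
I(V;O|ABY)=I(V;O|AB)=\E\,D(\tilde Q_{BV}\|Q_B|P_{BV}).
\]
By \eqref{eq:F1b} and \eqref{eq:F2},
\begin{multline}\label{eq:lag}
\lambda F_1+(1-\lambda)F_2=\lambda I(A;O|B)+(1-\lambda)I(AB;Y)\\
+\E\Bigl[\lambda I(P_{BV},W_B)-\lambda I(P_{BV},\tilde Q_{BV})
-(1-\lambda)D(\tilde Q_{BV}\|Q_B|P_{BV})\Bigr].
\end{multline}
If $\lambda$ is a multiplier for which domination holds, this is at most $\RDF$.
Then $\Cb=\RDF$, and hence $\CH=\RDF$.

Conversely, suppose that $\CH=\RDF$, so $\Cb=\RDF$ by Part~2. Consider the pairs
that lie componentwise below $(F_1,F_2)$ for some admissible law. By the mixing
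property they form a convex set, and this set misses the open quadrant
$(\RDF,\infty)^2$. Separating the two gives a $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:sep}
\lambda F_1+(1-\lambda)F_2\le\RDF
\end{equation}
for every admissible law. Taking $V=A$ shows that $\lambda$ is a multiplier.

Let $(A,B)$ follow the full-support maximizer $P^*$. Fix $b_0$, $P$, and a channel
$\tilde Q$ that vanishes wherever $Q_{b_0}$ does. Let $\tau>0$ be small. Given
$(A,B,O)=(a,b_0,o)$, let $V$ equal a new symbol $\star$ with probability
\begin{equation}
\tau\,\frac{P(a)\,\tilde Q(o|a)}{P^*(a,b_0)\,Q_{b_0}(o|a)} .
\end{equation}
In all other cases let $V=A$. The event $\{V=\star\}$ has probability $\tau$, and on
it $P_{BV}=P$ and $\tilde Q_{BV}=\tilde Q$. Off this event, $V$ determines $A$, so
the two informations inside the expectation in \eqref{eq:lag} vanish. The
conditional law of $O$ is then within $O(\tau)$ of $Q_B(\cdot|A)$ and has the same
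support, so the divergence is $O(\tau^2)$. Under $P^*$, the first two terms on the
right of \eqref{eq:lag} sum to at least $\RDF$. By \eqref{eq:sep},
\begin{equation}
\tau\bigl[\lambda I(P,W_{b_0})-\lambda I(P,\tilde Q)
-(1-\lambda)D(\tilde Q\|Q_{b_0}|P)\bigr]\le O(\tau^2).
\end{equation}
Dividing by $\tau$ and letting $\tau\downarrow0$ gives \eqref{eq:dom}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:noisy}}\label{sec:p3}

\subsection{Part 1}

For the channel \eqref{eq:induced}, $I(A;O|B)=I(X;Z|BS)=I(X;Z|BT)$, which gives the
last equality in \eqref{eq:noisy}. Since $\RDF\le C\le\CH\le\Cb$, it remains to show
that $\Cb\le\RDF$.

Fix an admissible law. The input $X$ is a function of $(A,B,S)$, and $Y$ is
independent of $(A,B,Z,V)$ given $(X,S)$. Hence
\begin{align}
I(A;Y|BV)-I(A;SZ|BV)&\le I(A;Y|BVS)-I(A;Z|BVS)\nonumber\\
&\le I(X;Y|BVS)-I(X;Z|BVS),\label{eq:n1}
\end{align}
and
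\begin{align}
I(V;SZ|ABY)&\ge I(V;Z|ABSY)=I(V;Z|ABS)\nonumber\\
&=H(Z|X)-H(Z|ABSV)\ge I(BVS;Z|X).\label{eq:n2}
\end{align}
Given $(B,V,S)=(b,v,s)$, let $P$ be the law of $X$ and $\tilde Q$ the conditional law
of $Z$ given $X$. The right-hand side of \eqref{eq:n1} is the average of
$I(P,W_s)-I(P,\tilde Q)$, and that of \eqref{eq:n2} is the average of
$D(\tilde Q\|Q|P)$. Domination and \eqref{eq:mult} therefore give
\begin{equation}
\min\{F_1,F_2\}\le\lambda F_1+(1-\lambda)F_2
\le\lambda I(A;O|B)+(1-\lambda)I(AB;Y)\le\RDF .
\end{equation}

\subsection{Part 2}

Let $\theta=(1-\eta)/2$.

\begin{lemma}\label{le:b}
If \eqref{eq:bhat} holds, then for every $s$, every $P$, and every $\tilde Q$ that
vanishes wherever $Q$ does,
\begin{equation}\label{eq:lem}
I(P,W_s)\le(1-\theta)\,I(P,\tilde Q)+\theta\,D(\tilde Q\|Q|P).
\end{equation}
\end{lemma}

\begin{proof}
Let $(X,Z,Y)$ have the law $P(x)\tilde Q(z|x)W_s(y|x)$, and let $\pi$ be the law of
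$Z$. Then $I(X;Y)=I(Z;Y)+I(X;Y|Z)$. A channel whose rows are within total variation
distance $\eta$ of each other contracts relative entropy by a factor of at most
$\eta$ \cite{Cohen}. Thus $I(Z;Y)\le\eta\,I(X;Z)$.

Let $X'$ be a conditionally independent copy of $X$ given $Z$. The convexity of
relative entropy, the exchangeability of $X$ and $X'$, and \eqref{eq:bhat} give
\begin{equation}
I(X;Y|Z)\le\E\,D(W_{X,s}\|W_{X',s})\le\theta\,\E\,\dB(X,X').
\end{equation}
Here $\dB(X,X')$ is finite, because $Q(Z|X)$ and $Q(Z|X')$ are both positive. The
triple $(X,X',Z)$ has the law $P(x)P(x')\tilde Q(z|x)\tilde Q(z|x')/\pi(z)$. By
Jensen's inequality,
\begin{align}
\E\,\dB(X,X')-I(X;Z)-D(\tilde Q\|Q|P)
&=\E\log\frac{2^{\dB(X,X')}\,\pi(Z)\sqrt{Q(Z|X)Q(Z|X')}}
{\tilde Q(Z|X)\,\tilde Q(Z|X')}\nonumber\\
&\le\log\sum_{x,x'}P(x)P(x')=0 .
\end{align}
Combining these bounds and using $\eta+\theta=1-\theta$ proves \eqref{eq:lem}.
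\end{proof}

Let $C_Q$ be the capacity of $Q$. For every $P_{AB}$, the independence of $(A,B)$
and $S$, together with Lemma~\ref{le:b} for $\tilde Q=Q$, gives
\begin{equation}\label{eq:weak}
I(AB;Y)\le I(X;Y|S)\le(1-\theta)\,C_Q .
\end{equation}
If $C_Q=0$, then $\lambda=0$ is a multiplier, and $0$-domination always holds.
Otherwise, let $\lambda$ be any multiplier. Constant mappings $A$, distributed so as
to achieve $C_Q$, give $I(A;O|B)=C_Q$. So \eqref{eq:mult} and \eqref{eq:weak} imply
\begin{equation}
\lambda C_Q\le\RDF\le(1-\theta)\,C_Q .
\end{equation}
Thus $\lambda\theta\le\theta\le1-\lambda$, and multiplying \eqref{eq:lem} by
$\lambda$ yields \eqref{eq:dom}. \hfill$\blacksquare$

\end{document}
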